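\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\NA}{\nu^{\mathrm{NA}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Enc}{\operatorname{Enc}}

\title{The Sample Complexity of Nonanticipative Lagrangian Bounds\\
for Multistage Stochastic Mixed-Integer Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonanticipative (NA) Lagrangian dual bounds a multistage stochastic mixed-integer program through deterministic subproblems, but it has multipliers for every scenario. We ask how many scenarios must be sampled to approximate this bound when the data are arbitrarily dependent and known only through a conditional simulator. We consider packing problems, in which $n$ variables in $[0,1]$ earn rewards in $[0,1]$ and any variable can be reset to zero without losing feasibility. For every fixed $\Gamma>1$ we construct $O(\log^2 n)$ basis functions whose dual decision rule bound is, in expectation, at most $\Gamma$ times the NA bound plus $1/n$. Evaluating it takes $n^{O(\log^2 n)}$ sample paths and deterministic subproblems, however the variables are divided into stages. Conversely, for $2\le\Gamma\le n^{c_0}$, where $c_0>0$ is a constant, every method needs $n^{\Omega(\log n/\log(\Gamma\log n))}$ paths, even with unlimited computation and no duality gap. Polynomially many paths therefore achieve every fixed power of $n$ as a factor, but no factor $n^{o(1)}$. When optimal multipliers are at most a constant times the rewards, we show that the number of paths needed is $n^{\Theta(\log n/\log\Gamma)}$ for $\log n\le\Gamma\le n^{c_0}$. For covering problems, in contrast, $2^{\Omega(n^{1/5})}$ paths can be necessary.
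\end{abstract}

\section{Introduction}

A \emph{multistage stochastic mixed-integer program} (MSMIP) describes a sequence of decisions, some of them discrete, that alternate with observations of a stochastic process. A solution is a policy, and it must be \emph{nonanticipative}: each decision may use only the observations that precede it. Examples include production planning, revenue management and the provisioning of optical networks. Optimal policies are rarely computable, so the quality of a policy is usually judged against a dual bound.

A standard bound is obtained by giving each scenario its own copy of the decisions and pricing the disagreement between copies. This \emph{nonanticipative} (NA) Lagrangian dual keeps all the integrality constraints within each scenario. Its size is that of the scenario tree, which is typically exponential in the horizon. Daryalal, Bodur and Luedtke (2020) avoid the tree by restricting the multipliers to the span of a few basis functions, an approach they call \emph{Lagrangian dual decision rules} (LDDRs). The resulting bound is valid for any process and any basis. However, the choice of basis is left to the modeler, and there is no guarantee on how much of the NA bound is lost.

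In this paper we ask whether the strength of the NA bound can be retained without a scenario tree, and at what cost in samples. For packing problems with arbitrarily dependent data, we show that quasi-polynomially many simulated paths are sufficient, and that they are also necessary.

\subsection{Related Literature}

The NA dual underlies scenario decomposition (Rockafellar and Wets 1991, Car{\o}e and Schultz 1999), and Dentcheva and R\"omisch (2004) characterize its strength. It is closely related to information relaxation (Brown et al.\ 2010). Dual decision rules for linear problems are studied by Kuhn et al.\ (2011) and Bodur and Luedtke (2022).

Sampled scenario trees have guarantees whose cost is exponential in the number of stages $T$ (Shapiro and Nemirovski 2005, Swamy and Shmoys 2012). Multilevel estimators for nested expectations make the exponent of the accuracy independent of $T$ (\c{S}en et al.\ 2026). Stochastic dual dynamic integer programming (Zou et al.\ 2019) assumes stagewise independence, and the rate proved by Lecl\`ere (2026) is polynomial in $T$ but exponential in the number of binary state variables.

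The closest work evaluates the iterates of an algorithm on the scenario tree only at the nodes where they are needed, by recursive simulation. Goldberg and Chen (2018) do this for optimal stopping, Cetin et al.\ (2025) for packing linear programs with sparse columns, and Zhang and Jaillet (2025) for convex problems. The last two papers obtain additive error $\eps T$ at a cost per stage that is exponential in a power of $1/\eps$. We use their recursive evaluation. Our target is different in two ways. The error is relative to the bound, which may be far smaller than $T$, and the relaxation is the integer hull of each scenario, for which no inequality description is available.

Our iteration belongs to the family of width-independent methods for positive linear programs (Luby and Nisan 1993, Young 2001, Allen-Zhu and Orecchia 2015). From the last of these we take the idea of charging large gradients to progress in a smoothed objective. Those methods penalize the rows of an explicit matrix, and their iteration counts grow with the logarithm of the number of rows. An integer hull can have exponentially many facets, so we penalize the ratio between copies of a variable instead. The resulting alternating update resembles that of Arimoto (1972) and Blahut (1972).

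Known hardness results concern other models. Condon et al.\ (1997) prove computational hardness for stochastic games against nature, and the sampling lower bound of Kearns et al.\ (2002) uses transitions that depend on the actions. Our lower bound borrows three tools: secret sharing from random codes (Shamir 1979, Chen et al.\ 2007), the random evaluation step of interactive proofs (Lund et al.\ 1992), and the nested schedules that make rewinding expensive in concurrent zero knowledge (Dwork et al.\ 2004, Canetti et al.\ 2002).

\subsection{Our Contributions}

Let $n$ be the total number of variables on a sample path. Variables and rewards lie in $[0,1]$, and the process is accessed only through a conditional simulator. The main results are the following.

\begin{itemize}
\item \textbf{Basis functions with a guarantee.} For every packing MSMIP and every fixed $\Gamma>1$, we construct $O(\log^2 n)$ random basis functions whose expected LDDR bound is at most $\Gamma$ times the NA bound plus $1/n$. The construction uses $n^{O(\log^2 n)}$ sample paths and deterministic subproblems. If the objective also contains a monotone cost, the comparison is with the NA bound at rewards inflated by $\Gamma$ (Theorem~\ref{thm:upper}).

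\item \textbf{A lower bound for all methods.} For $2\le\Gamma\le n^{c_0}$, any method that finds a valid bound within a factor $\Gamma$ of the NA bound needs $n^{\Omega(\log n/\log(\Gamma\log n))}$ paths in the worst case. This holds for binary packing problems with unit rewards and no duality gap (Theorem~\ref{thm:lower}).

\item \textbf{A tight tradeoff.} For packing problems whose optimal multipliers are at most a constant times the rewards, the sample complexity is $n^{\Theta(\log n/\log\Gamma)}$ when $\log n\le\Gamma\le n^{c_0}$. For constant $\Gamma$ the exponent is determined up to a factor $O(\log\log n)$ (Corollary~\ref{cor:tight}).

\item \textbf{Covering problems and primal policies.} For a stochastic shortest path problem, even a polynomial factor requires $2^{\Omega(n^{1/5})}$ paths (Proposition~\ref{prop:cover}). For packing problems that admit online rounding, our construction also gives a feasible policy whose quality is certified by the LDDR bound (Corollary~\ref{cor:policy}).
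\end{itemize}

These are complexity results. The constants in the exponents are large, and we make no claim about practical performance.

Section~\ref{sec:problem} states the model. Section~\ref{sec:upper} constructs the basis functions, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:primal} treats primal policies.

\medskip\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $v^+=\max\{v,0\}$. Inequalities, minima and positive parts of vectors are componentwise.

\section{Problem Statement}\label{sec:problem}

Let $\xi=(\xi_1,\dots,\xi_T)$ be a stochastic process with $\xi_1$ deterministic, and let $\xi^t=(\xi_1,\dots,\xi_t)$. We take its support to be finite to avoid questions of measurability. None of our bounds depends on the size of the support.

There are $n\ge T$ variables. Variable $i$ is chosen at stage $t(i)$, and $\E_i$ denotes expectation conditional on $\xi^{t(i)}$. A random vector is \emph{adapted} if its $i$th component depends only on $\xi^{t(i)}$. Given adapted rewards $w\in[0,1]^n$, we consider
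\begin{equation}\label{eq:model}
\nu^\star=\max\big\{\E[w^\top y-g(y,\xi)]:\ y\text{ adapted},\ y(\xi)\in Y(\xi)\text{ for all }\xi\big\}.
\end{equation}
The set $Y(\xi)$ may involve integrality constraints and auxiliary variables. We make two assumptions.

\begin{assumption}\label{as:pack}
The set $Y(\xi)\subseteq[0,1]^n$ is nonempty and compact. The cost $g(\cdot,\xi):Y(\xi)\to[0,n]$ is lower semicontinuous, and $g(0,\xi)=0$. Setting a coordinate of a feasible point to zero preserves feasibility and does not increase $g$.
\end{assumption}

\begin{assumption}\label{as:prefix}
The set $Y^t(\xi)=\{y\in Y(\xi):y_i=0\text{ whenever }t(i)>t\}$ depends only on $\xi^t$.
\end{assumption}

Assumption~\ref{as:prefix} is a form of relatively complete recourse: the feasibility of the decisions made so far can be checked when they are made. We call \eqref{eq:model} a \emph{packing problem} when $g=0$. Routing and wavelength assignment with one variable per candidate lightpath is an example. The cost $g$ admits further models, such as multi-item lot-sizing with setups, lost sales and constant selling prices. There, each possible lot has a binary variable, $w_i$ is the sales value of the lot, and $g$ is the operating cost plus the value of unsold units, after scaling.

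\subsection{Nonanticipative Lagrangian Dual}

For $p\in\mathbb{R}^n$, the deterministic \emph{subproblem} on the path $\xi$ is
\[
\Lag(p,\xi)=\max\{p^\top y-g(y,\xi):y\in Y(\xi)\}.
\]
A \emph{multiplier} is a random vector $\gamma(\xi)$ with $\E_i\gamma_i=0$ for all $i$. Then $\E[\gamma^\top y]=0$ for every adapted $y$, so $\E\Lag(w+\gamma,\xi)\ge\nu^\star$. For $s>0$ and $\Lambda\in[1,\infty]$, define
\[
\nu_\Lambda(s)=\inf\{\E\Lag(sw+\gamma,\xi):\ \gamma\text{ a multiplier},\ \gamma\le\Lambda s w\},
\]
where the last constraint is omitted if $\Lambda=\infty$. The NA bound is $\NA=\nu_\infty(1)$. For packing problems, $\nu_\Lambda(s)=s\,\nu_\Lambda(1)$.

Given vector-valued basis functions $\Psi^k(\xi)$, the LDDR bound $\NA_R$ of Daryalal et al.\ (2020) is the infimum of $\E\Lag(w+\gamma,\xi)$ over multipliers of the form
\[
\gamma_i=\sum_k\alpha_{t(i),k}\,\big(\Psi_i^k-\E_i\Psi_i^k\big),\qquad \alpha_{t,k}\in\mathbb{R}.
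\]

We will use the hull
\[
\hat Y(\xi)=\conv\{(y,z):y\in Y(\xi),\ g(y,\xi)\le z\le n\}.
\]
Every $(y,z)\in\hat Y(\xi)$ satisfies $p^\top y-z\le\Lag(p,\xi)$. By Assumption~\ref{as:pack}, setting a coordinate of $y$ to zero maps $\hat Y(\xi)$ into itself. By convexity,
\begin{equation}\label{eq:down}
(y,z)\in\hat Y(\xi),\quad 0\le y'\le y\quad\Longrightarrow\quad(y',z)\in\hat Y(\xi).
\end{equation}

\subsection{Sample Complexity}

A call to the \emph{simulator} takes a history $\xi^t$ and returns a complete path drawn from the conditional distribution given $\xi^t$. The dependence of $w$, $Y$ and $g$ on the path is known, and subproblems can be solved. The distribution of $\xi$ is available only through the simulator. Operations on real numbers have unit cost.

Consider all packing problems with at most $n$ variables for which $\nu_\Lambda(1)=\NA$. For $\Lambda=\infty$ this is no restriction. Let $\mathcal S(n,\Gamma,\Lambda)$ be the least worst-case number of simulator calls of a randomized method that, on each such problem, returns a number in
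\[
[\nu^\star,\ \Gamma\NA+1]
\]
with probability at least $2/3$. Some additive error is unavoidable, because all the reward may lie on an event too rare to be sampled.

\section{Lagrangian Dual Decision Rules with a Guarantee}\label{sec:upper}

The construction maintains an adapted target $x$ and, on each path, a point $y$ of the hull that is chosen with hindsight. A high power of the ratio $x_i/y_i$ measures how hard the target is to meet on that path. These powers serve as basis functions, and their conditional means determine the next target.

\subsection{Choice of Basis Functions}\label{sec:basis}

Fix $\Gamma>1$ and $\Lambda\in[1,\infty]$. Let $\eps=(\ln\Gamma)/6$, and choose an integer $N\ge\max\{n,\Gamma,1/\eps,10\}$. Set
\begin{gather*}
\lambda=\min\{\Lambda,N^{10}\},\qquad \delta=N^{-18},\qquad M=\delta^{-6},\qquad r=e^{2\eps}w,\\
q=1+\Big\lceil\frac{\ln((1+\lambda)(1+1/\eps))}{\eps}\Big\rceil,\qquad U=e^{\eps q},\qquad
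K=\Big\lceil\frac q\eps\Big(18\ln N+\frac1\eps\Big)\Big\rceil .
\end{gather*}
Since $e^{\eps}\le N^{1/6}$, $q\ge1/\eps$ and $e^\eps\ge1+\eps$, we have
\begin{equation}\label{eq:params}
e^\eps(1+\lambda)\Big(1+\frac1\eps\Big)\le U\le N^{12},\qquad
1+\frac1q\le e^\eps,\qquad ne^{2\eps}\le N^2,\qquad
\frac1{1-e^{-\eps}}\le1+\frac1\eps .
\end{equation}

For scalars $x>0$ and $y\ge0$, let $u(x,y)=\min\{x/y,e^\eps\}$, with $u(x,0)=e^\eps$, and define
\[
F(x,y)=\min_{0\le v\le e^\eps}\big\{(1+1/q)(1-v^q)\,x+v^{q+1}y\big\}.
\]
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:F}
Write $u=u(x,y)$.
\begin{enumerate}
\item[(a)] $F(x,\cdot)$ is concave with derivative $u^{q+1}$, and $yu^{q+1}\le xu^q$.
\item[(b)] $-2Ux\le F(x,y)\le e^\eps x-U(x-e^\eps y)^+$.
\item[(c)] For every $b>0$, $\ q\,[F(bx,y)-F(x,y)]\ge x\,[(q+1)(b-1)-u^q(b^{q+1}-1)]$.
\end{enumerate}
\end{lemma}

To each history and each round $k=0,\dots,K-1$ we attach $M$ independent conditional sample paths. We call this collection the \emph{table}. An entry is simulated when it is first needed and is then stored. In what follows, $\E_i$ holds the table fixed, while $\E$ averages over all randomness.

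Start from $x_i^0=\delta$ and $(y^{-1},z^{-1})=(0,0)$. Round $k=0,\dots,K$ has two steps.

\medskip\noindent\emph{Path step.} On each path $\xi$, find by a deterministic procedure a point $(y^k,z^k)\in\hat Y(\xi)$ at which $\sum_ir_iF(x_i^k,y_i)-z$ is at least as large as at $(y^{k-1},z^{k-1})$, and such that
\begin{equation}\label{eq:stop}
\Lag(\Psi^k,\xi)\le(\Psi^k)^\top y^k-z^k+\delta,\qquad\text{where}\quad
u_i^k=u(x_i^k,y_i^k),\quad \Psi_i^k=r_i(u_i^k)^{q+1}.
\end{equation}

\noindent\emph{History step} (for $k<K$). Let $\hat m_i^k$ be the average of $(u_i^k)^q$ over the $M$ paths attached to $\xi^{t(i)}$ in round $k$, and set
\begin{equation}\label{eq:update}
a_i^k=\hat m_i^k+\delta,\qquad x_i^{k+1}=x_i^k\,(a_i^k)^{-1/q}.
\end{equation}

For every realization of the table, each $x^k$ is adapted. Our basis functions are $\Psi^0,\dots,\Psi^{K-1}$, and equal weights will suffice. A bar denotes the average over $k=0,\dots,K-1$. To estimate the bound, draw a path $\xi$ independently of the table, let $\hat p_i$ be the average of $\bar\Psi_i$ over $M$ fresh continuations of $\xi^{t(i)}$, and compute
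\begin{equation}\label{eq:Z}
Z=\Lag\big(w+\bar\Psi-\hat p,\ \xi\big).
\end{equation}

\begin{lemma}\label{lem:cost}
We have $0<x_i^k\le1$ and $0\le Z\le N^{15}$. The path step can be carried out, and a realization of $Z$ can be computed with $N^{O(K)}$ simulator calls, subproblems and operations. The same bound holds for computing $x_i^k$ from $\xi^{t(i)}$.
\end{lemma}

The proof, which applies the method of Frank and Wolfe (1956) to the path step, is in the Appendix.

\subsection{Bound Comparison}

We first compare $Z$ with an adapted plan that may exceed what is feasible on a path, but is charged for the excess. Let $\beta=q/(K(1-e^{-\eps}))$. By \eqref{eq:params},
\[
\beta\le\frac{1+\eps}{18\ln N+1/\eps}\le\min\{1,\eps\}.
\]
Put $\pi_k=e^{-\eps}/K$ for $k<K$ and $\pi_K=\beta e^{-\eps}$. These numbers sum to at most one. Independently of everything else, let $(\tilde x,\tilde y,\tilde z)$ equal $(e^{-\eps}x^k,y^k,z^k)$ with probability $\pi_k$, and zero with the remaining probability.

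\begin{proposition}\label{prop:key}
$\ \E Z\le\E\big[\Gamma w^\top\tilde x-(1+\lambda)\Gamma w^\top(\tilde x-\tilde y)^+-\tilde z\big]+N^{-2}$.
\end{proposition}

\begin{proof}
Let $m_i^k=\E_i(u_i^k)^q$ and $\Delta_i^k=|\hat m_i^k-m_i^k|$. The function $u^k$ depends only on the table entries of rounds before $k$, and $(u_i^k)^q\le U$. Hence $\E\Delta_i^k\le U/\sqrt M\le\delta^2$. Define
\begin{gather*}
R_k=\E\sum_ir_ix_i^k,\qquad A_k=\E\sum_ir_ix_i^km_i^k,\qquad D_k=\E\sum_ir_i(x_i^k-e^\eps y_i^k)^+,\\
G_k=\E z^k\ge0,\qquad H_k=\E\sum_ir_iF(x_i^k,y_i^k)-G_k .
\end{gather*}
Since $r$ and $x^k$ are adapted, $A_k=\E\sum_ir_ix_i^k(u_i^k)^q$ as well.

\emph{Step 1: the basis functions cover the rewards.} By the arithmetic--geometric mean inequality, \eqref{eq:update} and $x_i^K\le1$,
\[
\bar a_i\ge\Big(\prod_{k<K}a_i^k\Big)^{1/K}=(x_i^0/x_i^K)^{q/K}\ge\delta^{q/K}\ge e^{-\eps}.
\]
Thus $\bar m_i\ge e^{-\eps}-\delta-\bar\Delta_i$. The function $m\mapsto m^{1+1/q}$ is convex and increasing, has slope at most $2$ on $[0,1]$, and is at least $e^{-2\eps}$ at $e^{-\eps}$. Jensen's inequality therefore gives
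\[
\E_i\bar\Psi_i\ge r_i\bar m_i^{1+1/q}\ge w_i-2r_i(\delta+\bar\Delta_i).
\]
Moreover, $\E|\hat p_i-\E_i\bar\Psi_i|\le e^{3\eps}U/\sqrt M\le e^{2\eps}\delta^2$. It follows that $\E\sum_i(w_i-\hat p_i)^+\le5\delta N^2$.

Because $Y(\xi)\subseteq[0,1]^n$, we have $Z\le\Lag(\bar\Psi,\xi)+\sum_i(w_i-\hat p_i)^+$. The convexity of $\Lag(\cdot,\xi)$, condition \eqref{eq:stop} and Lemma~\ref{lem:F}(a) now give
\begin{equation}\label{eq:step1}
\E Z\le\bar A-\bar G+6\delta N^2 .
\end{equation}

\emph{Step 2: a large $A_k$ forces progress.} Fix $i$ and $k$ and omit them from the notation. Write $x'=x_i^{k+1}=bx$, where $b=a^{-1/q}$. Applying $\E_i$ to Lemma~\ref{lem:F}(c),
\begin{align*}
q\,\E_i[F(x',y)-F(x,y)]&\ge x\,[\,q(b-1)+m-1\,]+x'(1-m/a)\\
&\ge x\,(m-1-\ln a)-\Delta/\delta\\
&\ge x\,[(1-e^{-\eps})m-\eps]-\delta-\Delta-\Delta/\delta .
\end{align*}
The second line uses $b-1\ge\ln b$, $a\ge\delta$, $a-m\ge-\Delta$ and $x'\le1$. The third uses the tangent bound $\ln a\le\eps-1+e^{-\eps}a$, together with $a\le m+\delta+\Delta$ and $x\le1$.

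Multiply by $r_i$, sum over $i$ and take expectations. The next path step does not decrease its objective, so
\[
q(H_{k+1}-H_k)\ge(1-e^{-\eps})A_k-\eps R_k-3\delta N^2 .
\]
The first path step starts from $(0,0)$, so Lemma~\ref{lem:F}(b) gives $H_0\ge-2U\delta N^2\ge-2N^{-4}$. Average over $k<K$ and divide by $1-e^{-\eps}$. Since $\eps/(1-e^{-\eps})\le e^\eps$ and $\beta\le 1$, we obtain
\begin{equation}\label{eq:step2}
\bar A\le e^\eps\bar R+\beta H_K+3N^{-4}.
\end{equation}

\emph{Step 3: the charge for excess.} Let $V_k=R_k-(1+\lambda)D_k$. Whenever $x_i^k>e^\eps y_i^k$ we have $(u_i^k)^q=U$, and so $D_k\le A_k/U$. By \eqref{eq:params} and Lemma~\ref{lem:F}(b),
\[
e^\eps\bar R\le e^\eps\bar V+(1-e^{-\eps})\bar A,\qquad H_K\le e^\eps V_K-G_K .
\]
Substituting in \eqref{eq:step2} gives $\bar A\le e^{2\eps}(\bar V+\beta V_K)-\beta e^\eps G_K+3e^\eps N^{-4}$. With \eqref{eq:step1} and $G_k\ge0$, this yields
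\[
\E Z\le\sum_{k=0}^K\pi_k\,(e^{3\eps}V_k-G_k)+N^{-2}.
\]
The sum is the expectation in the statement, because $\Gamma e^{-\eps}w=e^{3\eps}r$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:pack} and~\ref{as:prefix} hold, and let $\Gamma$, $\Lambda$, $N$ and $K$ be as in Section~\ref{sec:basis}. The $K$ basis functions in \eqref{eq:stop} and the estimator \eqref{eq:Z} satisfy
\[
\nu^\star\le\NA\le\E\,\NA_R\le\E Z\le\nu_\Lambda(\Gamma)+1/N .
\]
A realization of $Z$ takes $N^{O(K)}$ simulator calls, subproblems and operations. In particular, for a packing problem and $\Lambda=\infty$,
\[
\E Z\le\Gamma\NA+1/N\qquad\text{and}\qquad K=O\big(\eps^{-2}\ln^2N+\eps^{-3}\ln N\big).
\]
\end{theorem}

\begin{proof}
The first two inequalities follow from the definitions. Jensen's inequality over the samples that define $\hat p$ shows that $\E Z\ge\E\Lag(w+\bar\gamma,\xi)$, where $\bar\gamma_i=\bar\Psi_i-\E_i\bar\Psi_i$. This is an LDDR multiplier, which proves the third inequality. The cost is given by Lemma~\ref{lem:cost}. For the last inequality we consider two cases.

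Suppose first that $\Lambda<N^{10}$, so that $\lambda=\Lambda$. Let $\gamma\le\Lambda\Gamma w$ be a multiplier. By \eqref{eq:down}, $(\min\{\tilde x,\tilde y\},\tilde z)\in\hat Y(\xi)$. Since $\min\{\tilde x,\tilde y\}=\tilde x-(\tilde x-\tilde y)^+$,
\[
\Lag(\Gamma w+\gamma,\xi)\ge(\Gamma w+\gamma)^\top\tilde x-(1+\Lambda)\Gamma w^\top(\tilde x-\tilde y)^+-\tilde z .
\]
Given the table and the random index, $\tilde x$ is adapted, so $\E[\gamma^\top\tilde x]=0$. Proposition~\ref{prop:key} gives the claim.

Now suppose that $\lambda=N^{10}$. Since $Z\ge0$, Proposition~\ref{prop:key} implies $\E[w^\top(\tilde x-\tilde y)^+]\le2N^{-9}$. Let $\hat x_i=(\tilde x_i-N^{-4}/w_i)^+$, with $\hat x_i=0$ if $w_i=0$. If $\hat x_i>\tilde y_i$, then $w_i(\tilde x_i-\tilde y_i)>N^{-4}$. Also $\Gamma w^\top(\tilde x-\hat x)\le N^{-2}$. Markov's inequality and Proposition~\ref{prop:key} give
\begin{equation}\label{eq:xhat}
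\Prob(\hat x\not\le\tilde y)\le2N^{-5},\qquad \E Z\le\E[\Gamma w^\top\hat x-\tilde z]+2N^{-2}.
\end{equation}
Let $y^\circ$ follow $\hat x$ until the first stage $t$ at which the part of $\hat x$ up to stage $t$ lies outside $\conv Y^t(\xi)$, and let it be zero from that stage on. Then $y^\circ\in\conv Y(\xi)$, and $y^\circ$ is adapted by Assumption~\ref{as:prefix}. If $\hat x\le\tilde y$, then $y^\circ=\hat x$ and $(y^\circ,\tilde z)\in\hat Y(\xi)$ by \eqref{eq:down}. In all cases $(y^\circ,n)\in\hat Y(\xi)$. Hence every multiplier $\gamma$ satisfies
\[
\E\Lag(\Gamma w+\gamma,\xi)\ge\E[\Gamma w^\top\hat x-\tilde z]-(\Gamma n+n)\cdot2N^{-5}\ge\E Z-1/N .
\]
Thus $\E Z\le\nu_\infty(\Gamma)+1/N\le\nu_\Lambda(\Gamma)+1/N$.
\end{proof}

Since $0\le Z\le N^{15}$, the mean of $N^{O(1)}$ independent realizations is within $1/N$ of $\E Z$ with probability at least $1-1/N$. Adding $1/N$ to this mean gives a statistically valid bound.

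\section{Lower Bounds on the Number of Scenarios}\label{sec:lower}

We now show that no method can replace the quasi-polynomial cost by a polynomial one.

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that, for all sufficiently large $n$ and all $2\le\Gamma\le n^{c_0}$,
\[
\mathcal S(n,\Gamma,1)\ge n^{\,c_0\ln n/\ln(\Gamma\ln n)} .
\]
The bound holds even for binary packing problems with unit rewards in which $\nu^\star=\NA$ and some optimal multiplier has entries in $[-1,1]$.
\end{theorem}

The idea is as follows. A policy earns its rewards by defending the claim that a hidden vector is zero. The claim is reduced to further claims through $h$ levels, and those at the last level are checked against observations. Learning anything about a claim requires learning about $n^{\Omega(1)}$ claims at the next level, which makes sampling expensive. If each level had its own decisions, a policy could give up the rewards of one level and lose only a fraction $1/h$ of the total. To prevent this, we run all levels at the same time on different time scales, so that every decision takes part in every level.

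\subsection{The Instances}

Fix integers $h\ge4$ and $B\ge3h$. Put
\[
C=8B^2,\qquad d=C^h,\qquad P=dC^h,\qquad J=3hP/B,\qquad \kappa=\lfloor(d-1)/(h+2)\rfloor .
\]
Let $\F$ be a field of prime order $Q\in[C,2C]$. A \emph{line} is a function $c\mapsto\mu+\sigma c$ on $\F$, and $\sigma$ is its slope. We need the following standard fact about random codes, which is proved in the Appendix.

\begin{lemma}\label{lem:code}
There is a linear map $\Enc:\F^{Bd}\times\F^d\to\F^{Cd}$ with two properties.
\begin{enumerate}
\item[(a)] If $(s,\rho)\ne0$, then less than a fraction $1/B$ of the entries of $\Enc(s,\rho)$ are zero.
\item[(b)] For fixed $s$ and uniform $\rho$, any $\kappa$ entries of $\Enc(s,\rho)$ are independent and uniform.
\end{enumerate}
\end{lemma}

\noindent\emph{Time scales.} Decisions are made at stages $1,\dots,P$, and stage $T=P+1$ contains only an observation. For $0\le k\le h$, partition $[P]$ into consecutive \emph{windows of level $k$}, each of length $dC^k$. For $1\le k\le h$, also partition it into consecutive \emph{segments of level $k$}, each of length $C^{k-1}$. The only window of level $h$ is the \emph{root}.

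A window $W$ of level $k\ge1$ consists of $C$ windows of level $k-1$, its \emph{children}. The \emph{segments of $W$} are the $Cd$ segments of level $k$ inside it. Each child contains $d$ of them. For a child $W'$, let $\mathrm{Pre}(W')$ be the list of segments of $W$ that lie in the $B$ children immediately before $W'$, or in all earlier children if there are fewer than $B$. Vectors indexed by $\mathrm{Pre}(W')$ are padded with zeros to length $Bd$.

\medskip\noindent\emph{The process.} Each segment $S$ has an independent uniform \emph{challenge} $c_S\in\F$, which is observed one stage after the last stage of $S$. A \emph{node} at stage $t$ is a possible list of the challenges observed by stage $t$. An instance is specified by the following hidden data:
\begin{itemize}
\item a vector $s^*\in\F^{Bd}$;
\item a vector $\rho_{W,v}\in\F^d$ for each window $W$ of positive level and each node $v$ at its first stage;
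\item a \emph{mask} $\mu_{S,v}\in\F$ for each segment $S$ and each node $v$ at its first stage.
\end{itemize}
Along a given path we omit $v$. The root has \emph{secret} $s^*$. If a window $W$ of positive level has secret $s_W$, then the \emph{true lines} $\ell_S$ of its segments and the secrets of its children $W'$ are defined by
\[
(\sigma_S)_S=\Enc(s_W,\rho_W),\qquad \ell_S(c)=\mu_S+\sigma_Sc,\qquad s_{W'}=\big(\ell_S(c_S)\big)_{S\in\mathrm{Pre}(W')} .
\]
The process $\xi$ consists of the challenges and the secrets of the windows of level $0$. Each such secret is observed at the first stage of its window. For fixed hidden data, $s_W$ and $\ell_S$ are functions of the history at the first stage of $W$ and of $S$, respectively.

\medskip\noindent\emph{The feasible set.} A \emph{transcript} assigns a line $\ell'_S$ to every segment, so that the slopes on the segments of each window $W$ of positive level form a vector $\Enc(s'_W,\rho')$. The vector $s'_W$ is unique by Lemma~\ref{lem:code}(a). For windows of level $0$ we put $s'_W=s_W$. The transcript is \emph{valid through $t$} if $s'_{\mathrm{root}}=0$ and
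\begin{equation}\label{eq:valid}
s'_{W'}=\big(\ell'_S(c_S)\big)_{S\in\mathrm{Pre}(W')}\quad\text{for every non-root window $W'$ that starts by stage $t$.}
\end{equation}
This condition depends only on $\xi^t$.

Stage $t\le P$ has one binary variable for each $h$-tuple of lines. At stage $t$, a transcript \emph{selects} the variable given by its lines on the $h$ segments containing $t$. Stage $1$ also has $J$ binary \emph{reserve} variables. A set of variables is feasible in two cases: it contains only reserve variables, or all its members are selected by one transcript that is valid through the latest of their stages. All rewards equal one, and $g=0$.

Assumptions~\ref{as:pack} and~\ref{as:prefix} hold, and the number of variables is $PQ^{2h}+J\le C^{5h}$. The map $\xi\mapsto Y(\xi)$ does not depend on the hidden data. The conditions on a transcript are linear congruences, so $Y(\xi)$ has a mixed-integer linear formulation of polynomial size with auxiliary variables.

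\subsection{Optimal Values}

A line $\ell$ is \emph{lucky} for $S$ if $\ell\ne\ell_S$ and $\ell(c_S)=\ell_S(c_S)$. A non-reserve variable is lucky if one of its $h$ lines is lucky for the corresponding segment.

\begin{lemma}\label{lem:value}
If $s^*=0$, then $\nu^\star=\NA=P$. If $s^*\ne0$, then $\nu^\star=\NA=J$. In both cases some optimal multiplier has entries in $[-1,1]$.
\end{lemma}

\begin{proof}
If $s^*=0$, the true lines form a transcript that is valid through $P$. Taking its selections is an adapted policy with reward $P$. No feasible set is larger, since $J\le P$, and so $\gamma=0$ is optimal.

Let $s^*\ne0$. Fix a path and a transcript valid through $t$. Call a window \emph{false} if $s'_W\ne s_W$. Call a stage \emph{plain} if it is at most $t$ and the variable selected there is not lucky. We claim that a false window $W$ of level $k$ contains at most $(2k/B)|W|$ plain stages.

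No window of level $0$ is false. Let $k\ge1$, and say that a child \emph{matches} if $\ell'_S(c_S)=\ell_S(c_S)$ for all $d$ segments of $W$ inside it. Children that start after $t$ contain no plain stages. Each other child belongs to at least one of three groups.
\begin{enumerate}
\item \emph{It matches.} Then $\ell'_S$ is lucky on each of these $d$ segments where its slope is wrong. Since $W$ is false, Lemma~\ref{lem:code}(a) shows that less than a fraction $1/B$ of the slopes on the segments of $W$ are right. These children contain at most $|W|/B$ plain stages in total.
\item \emph{One of the $B$ children immediately before it does not match.} Then it is false by \eqref{eq:valid}. By induction, these children contain at most $(2(k-1)/B)|W|$ plain stages in total.
\item \emph{It does not match and is not in the second group.} Any two such children are more than $B$ positions apart. There are at most $C/B$ of them, and they contain at most $|W|/B$ stages.
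\end{enumerate}
Adding the three bounds proves the claim. The root is false, so there are at most $2hP/B$ plain stages.

Set $\gamma_i=0$ on reserve variables. On the others, set
\[
\gamma_i=\Prob(i\text{ is lucky}\mid\xi^{t(i)})-\mathbf 1\{i\text{ is lucky}\}.
\]
This is a multiplier with entries in $[-1,1]$. Given $\xi^{t(i)}$, the true lines of the $h$ current segments are fixed and their challenges are uniform. Distinct lines agree in at most one point, so the conditional probability is at most $h/Q\le h/B$. Under the rewards $1+\gamma_i$, a feasible set selected by a transcript is therefore worth at most $2hP/B+hP/B=J$. A set of reserve variables is also worth at most $J$. Hence $\NA\le J$, and taking all reserve variables shows that $\nu^\star\ge J$.
\end{proof}

\subsection{What a Sample Reveals}

Choose all the vectors $\rho_{W,v}$ and all the masks independently and uniformly. We give the method a stronger tool than the simulator. A \emph{probe} is a complete list of challenges chosen by the method, and its answer is the list of level-$0$ secrets on that path. A simulator call can be reproduced with one probe.

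\begin{lemma}\label{lem:hide}
For any fixed set of fewer than $C^{h(h-2)}$ probes, the joint distribution of the answers does not depend on $s^*$.
\end{lemma}

\begin{proof}
A \emph{session} is a pair $(W,v)$, where $v$ is a node at the first stage of $W$. It has a well-defined secret. Its \emph{subsessions} are the sessions $(W',v')$ in which $W'$ is a child of $W$ and $v'$ extends or equals $v$. The sessions form a rooted tree.

A session of positive level \emph{owns} $\rho_{W,v}$ and the masks of the segments of $W$ at nodes that extend or equal $v$. Different sessions own disjoint data. The secrets of the subsessions of a session are determined by its own secret and the data it owns.

We define \emph{open} sessions from level $0$ upward. A session of level $0$ is open if some probe extends its node. In a session $(W,v)$ of positive level, a segment $S$ of $W$ is \emph{exposed} if the secrets of two open subsessions contain entries for $S$ that use the same mask $\mu_{S,v''}$ but different values of $c_S$. The session is open if more than $\kappa$ segments are exposed. These definitions depend only on the probes. The \emph{view} of a session is the list of secrets of the open level-$0$ sessions in its subtree.

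\emph{If a session is not open, the distribution of its view given its secret does not depend on the secret.} At level $0$ the view is empty. At a higher level, condition on the secret of the session and the data it owns. The views of its subsessions are then independent. By induction, their joint distribution depends only on the secrets of the open subsessions. Apart from padding, the entries of these secrets have the form $\mu_{S,v''}+\sigma_Sc$. If $S$ is not exposed, each of its masks occurs with at most one value of $c$. The corresponding entries are then copies of independent uniform variables, independent of the slopes and of the other masks. The remaining entries depend on masks and on at most $\kappa$ slopes. By Lemma~\ref{lem:code}(b), these slopes are jointly uniform whatever the secret is. This proves the assertion.

\emph{An open session of positive level has at least $\kappa+1$ open subsessions.} Consider the tree of nodes formed by the nodes of its open subsessions and their predecessors. If $S$ is exposed, two of these nodes have the same predecessor at the first stage of $S$ and different values of $c_S$. The tree therefore branches at some stage in $S$. The segments of a window are disjoint, so the tree has more than $\kappa$ branching nodes and hence more than $\kappa$ leaves. Each leaf is the node of an open subsession.

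If the root session were open, there would be at least $(\kappa+1)^h$ open sessions of level $0$. We have $\kappa+1\ge d/(h+2)\ge C^{h-1}$, and each probe opens $C^h$ such sessions. This would require at least $C^{h(h-2)}$ probes. So the root session is not open. Its view determines all the answers, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $B=\lceil6\Gamma\ln n\rceil$ and $h=\lfloor\ln n/(5\ln C)\rfloor$, where $C=8B^2$. Then $\ln C=\Theta(\ln(\Gamma\ln n))$ and $B\ge3h$. If $c_0$ is small and $n$ is large, then $h\ge4$. The instances have at most $C^{5h}\le n$ variables, and $\Gamma J+1\le P/2+1<P$. By Lemma~\ref{lem:value}, they satisfy $\nu_1(1)=\NA=\nu^\star$. A successful method must return a number at least $P$ with probability at least $2/3$ if $s^*=0$, and with probability at most $1/3$ otherwise.

Suppose that it uses fewer than $C^{h(h-2)}$ probes, and fix its random choices. A sequence of answers determines the probes that the method makes. The probability of seeing that sequence is thus the probability that a fixed set of probes has specified answers. By Lemma~\ref{lem:hide}, this does not depend on $s^*$. Neither does the distribution of the output, which is a contradiction.

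Finally, $h-2\ge h/2$ and $h\ge\ln n/(10\ln C)$, so $C^{h(h-2)}\ge n^{\ln n/(200\ln C)}$.
\end{proof}

\begin{corollary}\label{cor:tight}
Let $n$ be sufficiently large and $2\le\Gamma\le n^{c_0}$. Then $\mathcal S(n,\Gamma,\Lambda)$ satisfies the bounds in Table~\ref{tab:summary}. In particular, for fixed finite $\Lambda$,
\[
\mathcal S(n,\Gamma,\Lambda)=n^{\Theta(\log n/\log\Gamma)}\qquad\text{whenever }\log n\le\Gamma\le n^{c_0}.
\]
For every fixed $\Lambda\in[1,\infty]$, the sample complexity is polynomial if $\Gamma=n^\alpha$ with $\alpha>0$ fixed, and superpolynomial if $\Gamma=n^{o(1)}$.
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Packing problems & Paths necessary & Paths sufficient\\
\midrule
Fixed finite $\Lambda$ & $n^{\Omega(\log n/\log(\Gamma\log n))}$ & $n^{O(\log n/\log\Gamma)}$\\
$\Lambda=\infty$ & $n^{\Omega(\log n/\log(\Gamma\log n))}$ & $n^{O((\log n/\log\Gamma)^2)}$\\
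\bottomrule
\end{tabular}
\caption{Sample complexity of approximating the NA bound within a factor $\Gamma$.}\label{tab:summary}
\end{table}

\begin{proof}
The class of instances grows with $\Lambda$, so Theorem~\ref{thm:lower} gives both lower bounds. For the upper bounds, apply Theorem~\ref{thm:upper} with $N=n$ and average $n^{O(1)}$ realizations of $Z$. For $\Gamma\ge2$ we have $q=O(1+\ln\lambda/\ln\Gamma)$ and $K=O(q\ln n/\ln\Gamma)$.
\end{proof}

\subsection{Covering Problems}

In a binary \emph{covering} problem we minimize a nonnegative linear cost, and raising a variable preserves feasibility. The NA dual is defined with minimization subproblems and gives a lower bound. The analogue of Theorem~\ref{thm:upper} fails, even when the subproblem is a shortest path problem in an acyclic graph.

\begin{proposition}\label{prop:cover}
For every integer $m\ge2$ there is a family of covering problems with $O(m^5)$ binary variables and costs in $[1,2m^2]$ with the following property. If $\Gamma<m$, any method that returns a number in $[\NA/\Gamma,\nu^\star]$ with probability at least $2/3$ on each of them needs $2^m$ simulator calls in the worst case.
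\end{proposition}

\begin{proof}
Let $\F$ have prime order $Q\in[m^2,2m^2]$. At each stage $t\le m$, any line can be bought at unit cost. A uniform challenge $c_t$ is observed at stage $t+1$. The hidden data are $s_0\in\F$ and a mask $\mu_v$ for each list $v=(c_1,\dots,c_{t-1})$. Define $\ell_t(c)=\mu_v+s_{t-1}c$ and $s_t=\ell_t(c_t)$. At stage $m+1$, the value $s_m$ is observed and a bypass can be bought at cost $Q$.

A line $\ell$ of slope $\sigma$ bought at stage $t$ provides an arc from vertex $(t-1,\sigma)$ to vertex $(t,\ell(c_t))$. The purchases must connect $(0,0)$ to $(m,s_m)$, and the bypass joins these two vertices directly.

If $s_0=0$, buying the lines $\ell_t$ shows that $\nu^\star\le m$. If $s_0\ne0$, a path that avoids the bypass must at some point move from a vertex other than $(t-1,s_{t-1})$ to $(t,s_t)$. It then uses a lucky line, meaning $\ell\ne\ell_t$ and $\ell(c_t)=\ell_t(c_t)$. On the lines, take the multiplier
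\[
\gamma_i=Q\big(\mathbf 1\{i\text{ is lucky}\}-\Prob(i\text{ is lucky}\mid\xi^{t(i)})\big).
\]
Then $1+\gamma_i\ge Q\,\mathbf 1\{i\text{ is lucky}\}$. Every feasible solution has modified cost at least $Q$, so $\NA/\Gamma>m$.

Choose the masks independently and uniformly, and fix a set of probes. Call a complete list of challenges open if it is probed, and a shorter list open if at least two of its one-step extensions are open. If a list of length $t$ is not open, the distribution of the answers below it does not depend on $s_t$. Indeed, by induction it depends only on the value $s_{t+1}$ at an open extension. There is at most one such extension, and its value is uniform because of the mask. The empty list is open only if there are at least $2^m$ probes. We conclude as in the proof of Theorem~\ref{thm:lower}.
\end{proof}

\section{Primal Policies}\label{sec:primal}

Theorem~\ref{thm:upper} approximates $\NA$, which may exceed $\nu^\star$. A guarantee relative to $\nu^\star$ follows when fractional decisions can be rounded online, a standard route in multistage optimization (see Naor et al.\ 2025).

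An \emph{online rounding with ratio $\alpha$} receives $\xi$ and a vector $x\in[0,1]^n$ stage by stage. At each stage it fixes the current components of a random point $y$, which always belongs to $Y(\xi)$. For every fixed $\xi$ and $x\in\conv Y(\xi)$, it must satisfy $\E y\ge\alpha x$.

\begin{corollary}\label{cor:policy}
Suppose that a packing problem has an online rounding with ratio $\alpha$, and take $\Lambda=\infty$. Rounding the vector $\hat x$ in \eqref{eq:xhat} gives a feasible nonanticipative policy with expected reward at least
\[
\frac\alpha\Gamma\Big(\E Z-\frac1N\Big)\ \ge\ \frac\alpha\Gamma\Big(\nu^\star-\frac1N\Big).
\]
Apart from the rounding, it uses $N^{O(K)}$ simulator calls, subproblems and operations.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:cost}, $\hat x$ can be computed online at the stated cost. It lies in $\conv Y(\xi)$ whenever $\hat x\le\tilde y$. By \eqref{eq:xhat}, $\Gamma\,\E[w^\top\hat x\,\mathbf 1\{\hat x\le\tilde y\}]\ge\E Z-1/N$.
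\end{proof}

As an example, consider a path-based version of the routing and wavelength assignment problem of Daryalal et al.\ (2020), with finitely many possible requests and candidate routes of at most $L$ links. There is a variable for each request, route and wavelength, with reward one if the request occurs and zero otherwise. Each variable uses at most $L+1$ resources of unit capacity, namely its request and its link--wavelength pairs.

Greedy fractional coloring gives $\alpha=1/(L+1)$. Assign to each variable $i$, in order of arrival, the leftmost subset of $[0,1)$ of measure $\alpha x_i$ that avoids the sets of earlier conflicting variables. Assign the empty set if there is no room. Accept the variables whose sets contain a single uniform point drawn at the start. If $x\in\conv Y(\xi)$, the conflicting sets have total measure at most $(L+1)\alpha(1-x_i)=1-x_i$, so there is always room. Thus, for any arrival process, the policy and the LDDR bound are within a factor $\Gamma(L+1)$ in expectation, up to the additive term $1/N$.

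\section{Conclusion}

For packing MSMIPs with arbitrarily dependent data, polylogarithmically many basis functions recover the NA bound within any fixed factor and an inverse-polynomial additive error. They are evaluated by nested simulation at quasi-polynomial cost. No method that sees the process only through a simulator can avoid such a cost, and for bounded multipliers our construction is optimal up to a factor $O(\log\log n)$ in the exponent. Covering problems do not admit a comparable result.

Two gaps remain at constant $\Gamma$. One is the factor $\log\log n$ just mentioned. The other is the additional factor $\log n$ in the exponent when the multipliers are unrestricted. It would also be useful to know how much of the NA bound a few rounds of the construction recover on practical instances.

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Allen-Zhu Z, Orecchia L (2015) Using optimization to break the epsilon barrier: A faster and simpler width-independent algorithm for solving positive linear programs in parallel. \emph{Proc.\ SODA}. arXiv:1407.1925.

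Arimoto S (1972) An algorithm for computing the capacity of arbitrary discrete memoryless channels. \emph{IEEE Trans.\ Inform.\ Theory} 18:14--20.

Blahut RE (1972) Computation of channel capacity and rate-distortion functions. \emph{IEEE Trans.\ Inform.\ Theory} 18:460--473.

Bodur M, Luedtke JR (2022) Two-stage linear decision rules for multi-stage stochastic programming. \emph{Math.\ Programming} 191:347--380.

Brown DB, Smith JE, Sun P (2010) Information relaxations and duality in stochastic dynamic programs. \emph{Oper.\ Res.} 58:785--801.

Canetti R, Kilian J, Petrank E, Rosen A (2002) Black-box concurrent zero-knowledge requires (almost) logarithmically many rounds. \emph{SIAM J.\ Comput.} 32:1--47.

Car{\o}e CC, Schultz R (1999) Dual decomposition in stochastic integer programming. \emph{Oper.\ Res.\ Lett.} 24:37--45.

Cetin S, Chen Y, Goldberg DA (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

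Chen H, Cramer R, Goldwasser S, de Haan R, Vaikuntanathan V (2007) Secure computation from random error correcting codes. \emph{Proc.\ EUROCRYPT}.

Condon A, Feigenbaum J, Lund C, Shor P (1997) Random debaters and the hardness of approximating stochastic functions. \emph{SIAM J.\ Comput.} 26:369--400.

Daryalal M, Bodur M, Luedtke JR (2020) Lagrangian dual decision rules for multistage stochastic mixed integer programming. arXiv:2001.00761.

Dentcheva D, R\"omisch W (2004) Duality gaps in nonconvex stochastic optimization. \emph{Math.\ Programming} 101:515--535.

Dwork C, Naor M, Sahai A (2004) Concurrent zero-knowledge. \emph{J.\ ACM} 51:851--898.

Frank M, Wolfe P (1956) An algorithm for quadratic programming. \emph{Naval Res.\ Logist.\ Quart.} 3:95--110.

Goldberg DA, Chen Y (2018) Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Kearns M, Mansour Y, Ng AY (2002) A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning} 49:193--208.

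Kuhn D, Wiesemann W, Georghiou A (2011) Primal and dual linear decision rules in stochastic and robust optimization. \emph{Math.\ Programming} 130:177--209.

Lecl\`ere V (2026) SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713.

Luby M, Nisan N (1993) A parallel approximation algorithm for positive linear programming. \emph{Proc.\ STOC}.

Lund C, Fortnow L, Karloff H, Nisan N (1992) Algebraic methods for interactive proof systems. \emph{J.\ ACM} 39:859--868.

Naor J, Srinivasan A, Wajc D (2025) Online dependent rounding schemes for bipartite matchings, with applications. \emph{Proc.\ SODA}.

Rockafellar RT, Wets RJ-B (1991) Scenarios and policy aggregation in optimization under uncertainty. \emph{Math.\ Oper.\ Res.} 16:119--147.

\c{S}en B, Hu Y, Kuhn D (2026) Multistage conditional compositional optimization. arXiv:2604.14075.

Shamir A (1979) How to share a secret. \emph{Comm.\ ACM} 22:612--613.

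Shapiro A, Nemirovski A (2005) On complexity of stochastic programming problems. \emph{Continuous Optimization} (Springer), 111--146.

Swamy C, Shmoys DB (2012) Sampling-based approximation algorithms for multistage stochastic optimization. \emph{SIAM J.\ Comput.} 41:975--1004.

Young NE (2001) Sequential and parallel algorithms for mixed packing and covering. \emph{Proc.\ FOCS}.

Zhang J, Jaillet P (2025) Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

Zou J, Ahmed S, Sun XA (2019) Stochastic dual dynamic integer programming. \emph{Math.\ Programming} 175:461--502.
\par}

\appendix

\section{Proof of Lemma~\ref{lem:F}}

The expression minimized in the definition of $F$ has derivative $(q+1)v^{q-1}(vy-x)$ with respect to $v$. Its unique minimizer is therefore $u(x,y)$. As a minimum of linear functions with a unique minimizer, $F$ is concave and differentiable, with
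\[
\partial_yF=u^{q+1},\qquad\partial_xF=(1+1/q)(1-u^q).
\]
Together with $yu\le x$, this proves (a).

For (b), the minimized expression is at least $-2Ux$ for every $v$. The choices $v=0$ and $v=e^\eps$ give the upper bounds $(1+1/q)x$ and $(1+1/q)x-U(x-e^\eps y)$. Now use $1+1/q\le e^\eps$.

For (c), we have $u(sx,y)\le su$ for $s\ge1$ and $u(sx,y)\ge su$ for $s\le1$. Hence, on either side of $b=1$,
\[
q\,[F(bx,y)-F(x,y)]=(q+1)x\int_1^b\big(1-u(sx,y)^q\big)\,ds\ge(q+1)x\int_1^b(1-s^qu^q)\,ds .
\]
Evaluating the last integral gives the claim.\hfill$\square$

\section{Proof of Lemma~\ref{lem:cost}}

Suppose that $x_i^k\le1$. This value is the same on every continuation of $\xi^{t(i)}$, and $y_i^k\le1$, so $u_i^k\ge x_i^k$ on each continuation. Thus $a_i^k\ge(x_i^k)^q$ and $x_i^{k+1}\le1$. Also $a_i^k\le U+\delta\le N^{13}$, so $x_i^k\ge x_{\min}:=\delta N^{-13K}$.

We have $Z\ge0$ because $y=0$ is feasible at no cost. Since $\hat p\ge0$, we also have $Z\le\sum_i(w_i+\bar\Psi_i)\le N+N^2e^\eps U\le N^{15}$.

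For the path step, start at $(y^{k-1},z^{k-1})$. At the current point $(y,z)$, solve the subproblem with $p_i=r_iu(x_i^k,y_i)^{q+1}$, and let $y'$ be an optimal solution chosen by a fixed rule. Stop if $\Lag(p,\xi)\le p^\top y-z+\delta$. Otherwise, by Lemma~\ref{lem:F}(a), the objective has derivative greater than $\delta$ in the direction from $(y,z)$ to $(y',g(y',\xi))$. Along this segment the derivative is Lipschitz with constant
\[
D=N^2(q+1)e^{2\eps}U/x_{\min}=N^{O(K)} .
\]
Moving a fraction $\delta/D$ of the way stays in $\hat Y(\xi)$ and increases the objective by at least $\delta^2/(2D)$. By Lemma~\ref{lem:F}(b), the objective has range $N^{O(1)}$. The procedure therefore stops after $N^{O(K)}$ subproblems, and it makes no simulator calls.

Let $\tau_k$ bound the cost of computing all iterates through round $k$ on one given path. To advance one round, we need these iterates on the given path and on $TM$ paths from the table, followed by one path step. Thus $\tau_{k+1}\le(1+TM)\tau_k+N^{O(K)}$, and $\tau_K=N^{O(K)}$. Computing $Z$ requires the iterates on at most $1+nM$ paths. Computing $x_i^k$ from a history requires them on at most $KM$ paths.\hfill$\square$

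\section{Proof of Lemma~\ref{lem:code}}

Choose the matrix of $\Enc$ uniformly at random. Each nonzero input has a uniform image, and there are at most $Q^{2Bd}$ inputs. Note that $Cd/B=8Bd$ and $eB\le\sqrt Q$. Property (a) therefore fails with probability at most
\[
Q^{2Bd}\binom{Cd}{8Bd}Q^{-8Bd}\le Q^{2Bd}\,(eB/Q)^{8Bd}\le Q^{-2Bd}.
\]
Property (b) holds if every $\kappa$ rows of the block that multiplies $\rho$ are linearly independent. A given set of $\kappa$ rows is dependent with probability at most $Q^{\kappa-d}$. There are at most $(Cd)^\kappa\le Q^{(h+1)\kappa}$ such sets, so (b) fails with probability at most $Q^{(h+2)\kappa-d}\le1/Q$. The two failure probabilities sum to less than one.\hfill$\square$

\end{document}
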